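\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\ip}[3]{\langle #1,#2\rangle_{#3}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{How Far Beyond CAT($\kappa$)? The Order of the Subregularity Threshold
for Consistent Proximal Splitting in Proper $2$-Uniformly Convex Spaces}
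\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider proximal splitting for a fixed number $N\geq 3$ of convex functions with a common
minimizer, in a $2$-uniformly convex space with constant $c<2$. The theory of Lauster and Luke
gives linear convergence when the constant $\mu$ of metric subregularity, relative to the common
minimizers, is at most of order $(2-c)^{-1/2}$. We show that for proper spaces the true threshold has
order $(2-c)^{-2}$ as $c\nearrow 2$. For every $c\in(0,2)$ we exhibit three planes in a
three-dimensional normed space for which $\mu=120(2-c)^{-2}$ is admissible and cyclic projections
diverge from almost every starting point. Below a small multiple of $(2-c)^{-2}$, depending on $N$,
the iteration converges linearly in every proper space, without symmetric perpendicularity. We also
show that in complete spaces the worst violation of $\alpha$-firm nonexpansiveness of a prox mapping
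at a minimizer has order $(2-c)^2$. The known bound had order $2-c$.
\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:}
Primary 47H09, 47H10, 53C23; Secondary 46B20, 49M27}

\section{Fundamentals of Uniformly Convex Spaces}\label{s:1}

A geodesic space $(G,d)$ is {\em $2$-uniformly convex with constant} $c\in(0,2]$ if, for all
$x,y,z\in G$ and $t\in[0,1]$,
\begin{equation}\label{e:ucvx}
d(z,(1-t)x\oplus ty)^2\leq (1-t)d(z,x)^2+t\,d(z,y)^2-\tfrac c2\,t(1-t)d(x,y)^2 .
\end{equation}
Throughout, $G$ is such a space and
\[
k:=c/2,\qquad \delta:=1-c/2 .
\]
Balls in $G$ are convex. Geodesics are unique, since a midpoint of two different candidates for
$(1-t)x\oplus ty$ would be too close to both $x$ and $y$. The space is {\em proper} if its closed
balls are compact. The case $c=2$ is that of CAT(0) spaces, and small balls in CAT($\kappa$) spaces
have $c$ close to $2$ \cite{Ohta}. Our example lives in the following space.

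\begin{lemma}[Ball, Carlen and Lieb \cite{BCL}]\label{t:BCL}
For $q\in(1,2]$ the space $\ell_q^3=(\Rbb^3,\|\cdot\|_q)$ is $2$-uniformly convex with constant
$c=2(q-1)$.
\end{lemma}
The inequality in \cite{BCL} reads $\|x+y\|_q^2+\|x-y\|_q^2\geq 2\|x\|_q^2+2(q-1)\|y\|_q^2$. It says
that $t\mapsto\|x+ty\|_q^2-(q-1)t^2\|y\|_q^2$ is midpoint convex, hence convex, which is
\eqref{e:ucvx}.

Let $G$ be complete and let $f_1,\dots,f_N\colon G\to\Rbb\cup\{+\infty\}$ be proper, convex and lower
semicontinuous. We always assume that the problem is {\em consistent}, that is,
\[
\Omega:=\bigcap_{j=1}^N\argmin f_j\neq\emptyset .
\]
For $\lambda_j>0$ and $\beta_j\in(0,1]$ define
\begin{equation}\label{e:T}
\begin{gathered}
P_jx:=\prox_{f_j,\lambda_j}(x):=\argmin_{y\in G}\Big(f_j(y)+\tfrac1{2\lambda_j}d(x,y)^2\Big),\\
T:=T_N\circ\dots\circ T_1,\qquad T_j:=\beta_jP_j\oplus(1-\beta_j)\Id .
\end{gathered}
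\end{equation}
The minimizer exists and is unique, because \eqref{e:ucvx} makes every minimizing sequence Cauchy.
The four types of mappings in the main theorem of Lauster and Luke \cite[Theorem 4]{LL} are all of
the form \eqref{e:T}. As in \cite[Section 5]{LL}, {\em linear metric subregularity with constant
$\mu$} means
\begin{equation}\label{e:msr}
d(x,\Omega)\leq\mu\,d(x,Tx)\qquad\forall x\in G .
\end{equation}
In particular $\Fix T=\Omega$.

In a CAT($\kappa$) space, \eqref{e:msr} with any $\mu$ gives local linear convergence
\cite[Theorem 25 and Section 5]{LL}. Beyond CAT($\kappa$) the size of $\mu$ enters. For $c>1$, prox
mappings are known to be almost $\alpha$-firmly nonexpansive at minimizers with violation
$(2-c)/(c-1)$; see \cite[Corollary 23]{BLL} and \cite[Theorem 21]{LL}. A violation $\epsilon$ is
tolerated as long as $\mu^2<(1-\alpha)/(\alpha\epsilon)$ \cite[Corollary 19]{LL}. For fixed $N$ and
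$\beta_j$ this covers $\mu$ up to order $(2-c)^{-1/2}$. It is not decided in \cite{LL} whether a
restriction on $\mu$ is needed at all. We show that it is, and we find its order.

\begin{thm}[the threshold for proximal splitting]\label{t:main}
Let $c\in(0,2)$ and $N\geq3$, and take $\beta_1=\dots=\beta_N=1$.
\begin{enumerate}[(i)]
\item In $\ell_q^3$ with $q=1+c/2$ there are $f_1,\dots,f_N$ such that $\Omega=\{0\}$, inequality
\eqref{e:msr} holds with
\[
\mu=\frac{120}{(2-c)^2},
\]
and $\|T^nx\|_q\to\infty$ for all $x$ outside a plane.
\item If $G$ is any proper $2$-uniformly convex space with constant $c$, if $\Omega\neq\emptyset$,
and if \eqref{e:msr} holds with
\[
1\leq\mu\leq\frac{10^{-9}}{N^3(2-c)^2},
\]
then every sequence $(T^nx)$ converges R-linearly to a point of $\Omega$ with rate
$1-10^{-7}/(N^2\mu)$.
\item In every complete $2$-uniformly convex space with constant $c$, the prox mapping of a proper,
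convex, lower semicontinuous function is pointwise almost $\alpha$-firmly nonexpansive at each
minimizer, with $\alpha=2/3$ and violation at most $25(2-c)^2/(2c^2)$. No choice of $\alpha$ allows
this bound to be replaced by a number smaller than $(2-c)^2/240$.
\end{enumerate}
\end{thm}

Part (i) is Theorem \ref{t:divergence}, with $f_j=0$ for $j>3$. Part (ii) is a special case of Theorem
\ref{t:convergence}; its hypothesis forces $c\geq9/5$. Both of these theorems allow relaxations. Part
(iii) combines Theorem \ref{t:violation} and Corollary \ref{t:violation sharp}. We have not tried to
optimize the numerical constants.

The example is in Section \ref{s:div} and can be read on its own. Sections
\ref{s:geom}--\ref{s:conv} prove that it is extremal, in two steps. The sharp bound on the violation
raises the admissible order of $\mu$ from $(2-c)^{-1/2}$ to $(2-c)^{-1}$. A quadrilateral inequality
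and a fixed point argument then raise it to $(2-c)^{-2}$. Only the fixed point argument uses properness.

\section{Almost Symmetric Perpendicularity}\label{s:geom}

Symmetric perpendicularity is an extra hypothesis in \cite{Kuwae,BLL,LL}. Among normed spaces of
dimension at least three it holds only in inner product spaces (see \cite{Kell}). We show that
\eqref{e:ucvx} alone implies it up to an error of order $\delta$.

\begin{mydef}
For $p,y,z\in G$ put
\begin{align*}
\ip yzp&:=\lim_{t\searrow0}\frac{d(y,p)^2-d(y,(1-t)p\oplus tz)^2}{2t},\\
\Delta_p(y,z)&:=\paren{d(p,y)^2+d(p,z)^2-2\ip yzp}^{1/2}.
\end{align*}
\end{mydef}

The limit exists by convexity. Exact symmetry of $\ip yzp$ in $y$ and $z$ is the commutativity
condition of Ohta and P\'alfia \cite{OP}. Kell showed that it is equivalent to symmetric
perpendicularity of $G\times\Rbb$ \cite[Proposition 13]{Kell}.

Clearly $|\ip yzp|\leq d(p,y)d(p,z)$ and $\ip yyp=d(p,y)^2$, so $\Delta_p(y,y)=0$. Letting
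$t\searrow0$ in \eqref{e:ucvx} gives
\begin{equation}\label{e:cosine}
d(y,z)^2\geq d(p,y)^2-2\ip yzp+k\,d(p,z)^2 .
\end{equation}
For $s\in[0,1]$ we have
\begin{equation}\label{e:homog}
\ip{y}{(1-s)p\oplus sz}{p}=s\ip yzp,\qquad \ip{(1-s)p\oplus sy}{z}{p}\leq s\ip yzp .
\end{equation}
The identity is a reparametrization. For the inequality, let $y'=(1-s)p\oplus sy$. The triangle
inequality gives $d(y',p)-d(y',x)\leq d(y,p)-d(y,x)$ for all $x$. Take $x=(1-t)p\oplus tz$, divide by
$t$, let $t\searrow0$, and multiply by $d(p,y')=s\,d(p,y)$.

\subsection{Three Directions at a Point}

\begin{lemma}\label{t:three}
For all $p,w,y,z\in G$,
\begin{equation}\label{e:three}
\ip wzp\leq\ip zyp+d(p,z)\paren{\sqrt5\,\Delta_p(w,y)+\tfrac52\delta\,d(p,y)} .
\end{equation}
In particular,
\begin{equation}\label{e:sym}
\left|\ip yzp-\ip zyp\right|\leq\tfrac52\delta\,d(p,y)\,d(p,z).
\end{equation}
\end{lemma}

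\begin{proof}
If one of $w,y,z$ equals $p$, then \eqref{e:three} follows from the bound
$|\ip{x}{x'}{p}|\leq d(p,x)d(p,x')$. Otherwise write $\cos(x,x'):=\ip{x}{x'}{p}/(d(p,x)d(p,x'))$, and
put
\[
\sigma:=\cos(z,y)\in[-1,1],\qquad e:=1-\cos(w,y)\in[0,2].
\]
For small $r>0$ let $y_r$ and $z_r$ be the points at distance $r$ from $p$ on the geodesics to $y$ and
$z$. By \eqref{e:homog} we have $\ip{z_r}{y_r}{p}\leq r^2\sigma$. Hence \eqref{e:cosine} gives
\[
k\,d(y_r,z_r)^2\geq k(1+k-2\sigma)r^2=(1-\delta)\paren{2(1-\sigma)-\delta}r^2
\geq\paren{2(1-\sigma)-5\delta}r^2 .
\]
Fix $t\in(0,1]$ and let $m:=(1-t)y_r\oplus tz_r$. By \eqref{e:ucvx},
\[
d(p,m)\leq\frac{r^2+d(p,m)^2}{2r}\leq r\paren{1-t(1-t)\paren{1-\sigma-\tfrac52\delta}} .
\]
The triangle inequality and convexity of $d(w,\cdot)^2$ give
\begin{align*}
d(w,p)^2-2d(w,p)d(p,m)&\leq d(w,m)^2\leq(1-t)d(w,y_r)^2+t\,d(w,z_r)^2\\
&=d(w,p)^2-2r\,d(w,p)\paren{(1-t)(1-e)+t\cos(w,z)}+o(r).
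\end{align*}
Combining these estimates and letting $r\searrow0$, we find
\[
(1-t)(1-e)+t\cos(w,z)\leq1-t(1-t)\paren{1-\sigma-\tfrac52\delta}.
\]
Therefore $\cos(w,z)\leq\sigma+2t+e/t+\frac52\delta$. Choose $t=\sqrt{e/2}$, or let $t\searrow0$ if
$e=0$, to get
\[
\cos(w,z)-\sigma\leq2\sqrt{2e}+\tfrac52\delta .
\]
Now let $\ell:=\min\{d(p,w),d(p,y)\}$ and $h:=|d(p,w)-d(p,y)|$. Then
\[
\frac{\ip wzp-\ip zyp}{d(p,z)}\leq h+\ell\paren{\cos(w,z)-\sigma}
\leq h+2\sqrt{2e\ell^2}+\tfrac52\delta\,d(p,y).
\]
Since $h^2+2e\ell^2\leq h^2+2e\,d(p,w)d(p,y)=\Delta_p(w,y)^2$, the Cauchy--Schwarz inequality yields
\eqref{e:three}. Taking $w=y$, and then exchanging $y$ and $z$, yields \eqref{e:sym}.
\end{proof}

\subsection{Thin Quadrilaterals}

In a CAT(0) space the left side of \eqref{e:quad} below is at most $2d(u_0,v_0)d(u_1,v_1)$. Berg and
Nikolaev showed that this characterizes CAT(0) among geodesic spaces \cite{BN}. We need a substitute
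for $c<2$. What matters is that the length $L$ enters through $\delta^2L^2$ rather than $\delta L^2$.

\begin{proposition}[quadrilateral inequality]\label{t:quad}
If the mutual distances of $u_0,u_1,v_0,v_1\in G$ are at most $L$, then
\begin{equation}\label{e:quad}
d(u_0,v_1)^2+d(v_0,u_1)^2-d(u_0,u_1)^2-d(v_0,v_1)^2\leq42M^2,
\end{equation}
where $M:=d(u_0,v_0)+d(u_1,v_1)+5\delta L$.
\end{proposition}

\begin{proof}
Let $u_t:=(1-t)u_0\oplus tu_1$ and $v_t:=(1-t)v_0\oplus tv_1$. Consider the Lipschitz functions
\[
W(t):=d(u_t,v_t),\qquad
\Phi(t):=\tfrac12\paren{d(u_t,v_1)^2+d(v_t,u_1)^2-d(u_t,u_1)^2-d(v_t,v_1)^2}.
\]
We must show that $\Phi(0)\leq21M^2$.

{\em Step 1: a differential inequality.}
Fix $t\in(0,1)$ at which $W$ and $\Phi$ are differentiable. Write $u=u_t$, $v=v_t$,
$\Delta_u=\Delta_u(v_1,u_1)$ and $\Delta_v=\Delta_v(u_1,v_1)$. For a fixed point $x\in G$, the right
derivative of $s\mapsto\frac12d(x,u_s)^2$ at $t$ is $-\ip{x}{u_1}{u}/(1-t)$, and likewise for $v$. Thus
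\begin{equation}\label{e:Phi'}
(1-t)\Phi'=d(u,u_1)^2-\ip{v_1}{u_1}{u}+d(v,v_1)^2-\ip{u_1}{v_1}{v}
=\tfrac12\paren{\Delta_u^2+\Delta_v^2}-\Phi .
\end{equation}
Let $m$ be the midpoint of $u$ and $v$. We have $W(s)\leq d(m,u_s)+d(m,v_s)$, with equality at $s=t$.
Comparing right derivatives gives
\begin{equation}\label{e:W'}
(1-t)WW'\leq-2\ip{m}{u_1}{u}-2\ip{m}{v_1}{v}
\end{equation}
if $W(t)>0$. If $W(t)=0$, both sides vanish.

Two applications of \eqref{e:cosine}, at $u$ and at $v$, give
$\Phi\leq\ip{v_1}{v}{u}+\ip{u_1}{u}{v}$. By \eqref{e:homog} and Lemma \ref{t:three},
\[
\ip{v_1}{v}{u}=2\ip{v_1}{m}{u}\leq2\ip{m}{u_1}{u}+W\paren{\sqrt5\,\Delta_u+\tfrac52\delta(1-t)L}.
\]
The same holds with the letters $u$ and $v$ exchanged. Adding and using \eqref{e:W'}, we obtain
\begin{equation}\label{e:ode}
\Phi\leq-(1-t)WW'+\sqrt5\,W\paren{\Delta_u+\Delta_v}+5\delta L(1-t)W
\quad\text{for almost every }t .
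\end{equation}

{\em Step 2: $W\leq M$.}
Suppose first that $u_1=v_1$. Then $\Phi$, $\Delta_u$ and $\Delta_v$ vanish. By \eqref{e:ode},
$W'\leq5\delta L$ almost everywhere on $\{W>0\}$, and $W'=0$ almost everywhere on $\{W=0\}$. So in
this case $W(t)\leq W(0)+5\delta Lt$.

In general, let $w_t:=(1-t)u_0\oplus tv_1$. Apply the special case to the geodesics $w$ and $v$, and
then to the reversals of $w$ and $u$:
\[
d(w_t,v_t)\leq d(u_0,v_0)+5\delta Lt,\qquad d(w_t,u_t)\leq d(u_1,v_1)+5\delta L(1-t).
\]
The sum of these is $W(t)\leq M$.

{\em Step 3: integration.}
Insert $\sqrt5\,W\Delta\leq\frac14\Delta^2+5W^2$, for $\Delta=\Delta_u$ and $\Delta=\Delta_v$, into
\eqref{e:ode}, and eliminate $\Delta_u^2+\Delta_v^2$ by \eqref{e:Phi'}. This gives
\[
-\paren{(1-t)\Phi}'=\Phi-(1-t)\Phi'\leq-(1-t)(W^2)'+20W^2+10\delta L(1-t)W .
\]
Integrating over $[0,1]$, we conclude that
\[
\Phi(0)\leq W(0)^2+19\int_0^1W^2\,dt+5\delta LM\leq21M^2 .\qedhere
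\]
\end{proof}

\section{Proximal Mappings}\label{s:prox}

In this section $G$ is complete, and $f$ is proper, convex and lower semicontinuous with
$\argmin f\neq\emptyset$. Put $P:=\prox_{f,\lambda}$ and $F:=2\lambda(f-\min f)\geq0$, so that $Pz$
minimizes $F+d(z,\cdot)^2$.

Let $p=Pz$ and $y\in\dom f$. Comparing $p$ with $(1-t)p\oplus ty$ and letting $t\searrow0$ gives
$2\ip zyp\leq F(y)-F(p)$. Combining this with \eqref{e:cosine} and with \eqref{e:sym}, respectively,
we get
\begin{align}
F(p)+d(z,p)^2+k\,d(p,y)^2&\leq F(y)+d(z,y)^2,\label{e:vi1}\\
2\ip yzp&\leq F(y)-F(p)+5\delta\,d(p,y)\,d(p,z).\label{e:vi2}
\end{align}

The mapping $P$ is continuous. Indeed, it is bounded on bounded sets by \eqref{e:vi1}, and two
instances of \eqref{e:vi1} add up to
\[
2k\,d(Pz,Pz')^2\leq d(z,Pz')^2-d(z',Pz')^2+d(z',Pz)^2-d(z,Pz)^2 .
\]

Following \cite{BLL} and \cite[Proposition 6]{LL}, a mapping $S$ is {\em pointwise almost
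$\alpha$-firmly nonexpansive} at $y\in\Fix S$, with constant $\alpha\in(0,1)$ and violation
$\epsilon\geq0$, if
\begin{equation}\label{e:pafne}
d(Sz,y)^2\leq(1+\epsilon)d(z,y)^2-\tfrac{1-\alpha}{\alpha}\tfrac c2\,d(Sz,z)^2\qquad\forall z\in G .
\end{equation}

\begin{thm}[the violation is quadratic]\label{t:violation}
For all $z\in G$ and $y\in\argmin f$,
\begin{equation}\label{e:violation}
d(Pz,y)^2\leq\paren{1+\frac{25\delta^2}{2k^2}}d(z,y)^2-\frac k2\,d(z,Pz)^2-F(Pz).
\end{equation}
In particular $P$ satisfies \eqref{e:pafne} at $y$ with $\alpha=2/3$ and $\epsilon=25(2-c)^2/(2c^2)$.
\end{thm}

\begin{proof}
Let $p=Pz$ and $a=d(z,p)$. By \eqref{e:cosine} and \eqref{e:vi2},
\[
d(p,y)^2+ka^2+F(p)\leq d(z,y)^2+5\delta a\,d(p,y)
\leq d(z,y)^2+\frac k2a^2+\frac{25\delta^2}{2k}d(p,y)^2 .
\]
In the last term use $k\,d(p,y)^2\leq d(z,y)^2$, which follows from \eqref{e:vi1}.
\end{proof}

We also need an estimate at reference points $w$ that are merely close to a point where $F$ is small.

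\begin{lemma}\label{t:reference}
Let $c\geq9/5$. Let $w,z\in G$ and $y\in\dom f$, and suppose that the mutual distances of $w,y,z,Pz$
are at most $L$. Then
\[
d(w,Pz)^2\leq d(w,z)^2+F(y)+10^4\paren{d(w,y)+5\delta L}^2 .
\]
\end{lemma}

\begin{proof}
Let $p=Pz$ and $a=d(z,p)$. We may assume $a>0$. Take any $\theta>d(w,y)+5\delta L$, and put
\[
s:=\min\{1,\theta/a\},\qquad z':=(1-s)p\oplus sz .
\]
Then $d(p,z')\leq\theta$. Since balls are convex, $z'$ is within distance $L$ of $w$, $y$ and $p$.
Proposition \ref{t:quad} with $(u_0,v_0,u_1,v_1)=(p,z',y,w)$ gives
\[
d(p,w)^2-d(z',w)^2\leq d(p,y)^2-d(z',y)^2+168\theta^2 .
\]
By \eqref{e:cosine}, \eqref{e:homog} and \eqref{e:vi2},
\[
d(p,y)^2-d(z',y)^2\leq2s\ip yzp\leq s\paren{F(y)+\theta a}.
\]
By \eqref{e:ucvx},
\[
d(p,w)^2-d(z',w)^2\geq s\paren{d(p,w)^2-d(z,w)^2}+ks(1-s)a^2 .
\]
Together these yield
\[
d(p,w)^2-d(z,w)^2-F(y)\leq\frac{168\theta^2}{s}+\theta a-k(1-s)a^2 .
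\]
If $a\leq\theta$, the right side is at most $169\theta^2$. If $a>\theta$, it is at most
$170\theta a-ka^2\leq7225\theta^2/k\leq10^4\theta^2$. Now let $\theta$ decrease to $d(w,y)+5\delta L$.
\end{proof}

\section{Quantitative Convergence}\label{s:conv}

We return to the mapping $T$ in \eqref{e:T}, on a complete space. Put
\[
b:=\beta_1+\dots+\beta_N\leq N,\qquad F_j:=2\lambda_j(f_j-\min f_j).
\]
The {\em sweep} of a point $x$ consists of the points $x_0:=x$, $p_j:=P_jx_{j-1}$ and
$x_j:=T_jx_{j-1}$ for $j=1,\dots,N$. Its {\em energy} is
\[
E(x):=\sum_{j=1}^N\beta_j\paren{a_j^2+F_j(p_j)},\qquad\text{where } a_j:=d(x_{j-1},p_j).
\]

\begin{lemma}\label{t:sweep}
Let $c\geq9/5$ and $b\delta^2\leq1/100$. For $x\in G$ and $y\in\Omega$,
\begin{equation}\label{e:sweep}
d(Tx,y)^2\leq(1+20b\delta^2)\,d(x,y)^2-\tfrac25E(x).
\end{equation}
The sweep of $x$ lies within distance $\frac43d(x,y)$ of $y$, and $d(x,x_j)^2\leq bE(x)$ for all $j$.
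\end{lemma}

\begin{proof}
Since $k\geq9/10$, we have $25/(2k^2)\leq16$ and $k/2\geq2/5$. Theorem \ref{t:violation} and convexity
of $d(\cdot,y)^2$ give
\[
d(x_j,y)^2\leq(1+16\beta_j\delta^2)\,d(x_{j-1},y)^2-\tfrac25\beta_j\paren{a_j^2+F_j(p_j)} .
\]
Iterating and using $\exp(16b\delta^2)\leq1+20b\delta^2$ proves \eqref{e:sweep}. It also shows that
$d(x_j,y)^2\leq1.2\,d(x,y)^2$, and hence $d(p_j,y)^2\leq1.16\cdot1.2\,d(x,y)^2\leq\frac{16}9d(x,y)^2$.
Finally, $d(x,x_j)\leq\sum_i\beta_ia_i\leq\sqrt{bE(x)}$ by the Cauchy--Schwarz inequality.
\end{proof}

The last assertion and \eqref{e:msr} give $E(x)\geq d(x,\Omega)^2/(b\mu^2)$. This is essentially how
subregularity is used in \cite{LL}. To reach the threshold we must replace $\mu^2$ by $\mu$. The model
is the passage from error bounds to quadratic growth in convex minimization \cite{DL}. Lacking an
objective function that $T$ decreases, we argue topologically. The next lemma is a case of Schauder's
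theorem for geodesic spaces \cite{ALL}; we include the usual proof.

\begin{lemma}\label{t:schauder}
If $G$ is proper, then $(x,y,t)\mapsto(1-t)x\oplus ty$ is continuous, and every continuous self-mapping
$S$ of a closed ball $B\subset G$ has a fixed point.
\end{lemma}

\begin{proof}
The first claim follows from compactness of balls and uniqueness of geodesics. For the second, fix
$r>0$. Cover $B$ by open balls of radius $r$ with centers $w_1,\dots,w_m\in B$, and take a subordinate
partition of unity $\varphi=(\varphi_1,\dots,\varphi_m)$. This is a continuous mapping from $B$ to the
standard simplex $\Sigma_m\subset\Rbb^m$.

Define continuous mappings $\Gamma_i\colon\Sigma_i\to B$ by $\Gamma_1:=w_1$ and
\[
\Gamma_i\paren{(1-s)\xi,s}:=(1-s)\Gamma_{i-1}(\xi)\oplus sw_i\qquad(\xi\in\Sigma_{i-1},\ s\in[0,1]).
\]
By induction, $\Gamma_m(\xi)$ lies in every ball that contains all $w_i$ with $\xi_i>0$. Brouwer's
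theorem gives $\xi\in\Sigma_m$ such that $z:=\Gamma_m(\xi)$ satisfies $\varphi(Sz)=\xi$. Then
$d(z,Sz)\leq r$. Let $r\searrow0$ and use compactness.
\end{proof}

\begin{proposition}[subregularity implies quadratic growth]\label{t:growth}
Let $G$ be proper, $c\geq9/5$ and $b\delta^2\leq1/100$. If \eqref{e:msr} holds, then
\[
(1+b^2)E(x)\geq\paren{\frac1{6\cdot10^4\mu}-400b\delta^2}d(x,\Omega)^2\qquad\forall x\in G .
\]
\end{proposition}

\begin{proof}
We may assume that $R:=d(x,\Omega)>0$. Let $B$ be the closed ball of radius $R/2$ about $x$. Let
$Q\colon G\to B$ be the radial retraction: it fixes $B$ and sends $w\notin B$ to the point at distance
$R/2$ from $x$ on the geodesic to $w$. By Lemma \ref{t:schauder} there is $z\in B$ with $z=Q(Tz)$.

Since $d(z,\Omega)\geq R/2$, inequality \eqref{e:msr} gives $d(z,Tz)\geq R/(2\mu)$. In particular
$Tz\neq z$, so $Tz\notin B$. Hence $d(x,z)=R/2$ and $d(x,Tz)=R/2+d(z,Tz)$, and therefore
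\begin{equation}\label{e:outward}
d(x,Tz)^2-d(x,z)^2\geq R\,d(z,Tz)\geq\frac{R^2}{2\mu}.
\end{equation}

We now bound the left side from above. Let $y\in\Omega$ be a point nearest to $x$. By Lemma
\ref{t:sweep}, the sweeps of $x$ and of $z$ lie within distance $2R$ of $y$. Keep the notation $p_j$,
$a_j$ for the sweep of $x$, and let $z_0:=z$ and $z_j:=T_jz_{j-1}$. Apply Lemma \ref{t:reference} to
$f_j$, with $x,z_{j-1},p_j$ in place of $w,z,y$ and with $L=4R$. By convexity of $d(x,\cdot)^2$,
\[
d(x,z_j)^2-d(x,z_{j-1})^2\leq\beta_j\paren{F_j(p_j)+10^4\paren{d(x,p_j)+20\delta R}^2}.
\]
Since $d(x,p_j)\leq\sqrt{bE(x)}+a_j$, we have
\[
\paren{d(x,p_j)+20\delta R}^2\leq3\paren{bE(x)+a_j^2+400\delta^2R^2}.
\]
Summation over $j$ gives
\[
d(x,Tz)^2-d(x,z)^2\leq3\cdot10^4\paren{(1+b^2)E(x)+400b\delta^2R^2}.
\]
Comparing this with \eqref{e:outward} proves the claim.
\end{proof}

\begin{thm}[convergence below the threshold]\label{t:convergence}
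Let $G$ be a complete $2$-uniformly convex space with constant $c\in[9/5,2]$. Let $T$ be given by
\eqref{e:T} with $\Omega\neq\emptyset$, and let \eqref{e:msr} hold with $\mu\geq1$.
\begin{enumerate}[(a)]
\item If $G$ is proper and
\[
\mu\,b(1+b^2)(2-c)^2\leq10^{-8},
\]
then
\[
d(Tx,\Omega)\leq\gamma\,d(x,\Omega)\quad\forall x\in G,\qquad\text{where }
\gamma:=1-\frac{10^{-6}}{(1+b^2)\mu},
\]
and every sequence $(T^nx)$ converges R-linearly with rate $\gamma$ to a point of $\Omega$.
\item If $\mu\,b\,(2-c)\leq1/5$, then every sequence $(T^nx)$ converges R-linearly to a point of
$\Omega$, whether or not $G$ is proper.
\end{enumerate}
\end{thm}

\begin{proof}
In both cases $b\delta^2\leq1/100$, so Lemma \ref{t:sweep} applies.

(a). Let $K:=(1+b^2)\mu$. Then $b\delta^2\leq10^{-8}/K\leq10^{-8}/\mu$, and Proposition
\ref{t:growth} gives $E(x)\geq10^{-5}d(x,\Omega)^2/K$. Taking the infimum over $y\in\Omega$ in
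\eqref{e:sweep}, we obtain
\[
d(Tx,\Omega)^2\leq\paren{1+\frac{2\cdot10^{-7}}K-\frac{4\cdot10^{-6}}K}d(x,\Omega)^2
\leq\gamma^2d(x,\Omega)^2 .
\]
Lemma \ref{t:sweep} also gives $d(x,Tx)\leq\frac73d(x,\Omega)$. Hence
$d(T^nx,T^{n+1}x)\leq\frac73\gamma^nd(x,\Omega)$. So the sequence converges R-linearly with rate
$\gamma$, and its limit lies in the closed set $\Omega$.

(b). Here $20b\delta^2\leq1/(5b\mu^2)$ and $E(x)\geq d(x,\Omega)^2/(b\mu^2)$. Thus \eqref{e:sweep}
gives
\[
d(Tx,\Omega)^2\leq\paren{1-\frac1{5b\mu^2}}d(x,\Omega)^2,
\]
and we conclude as in (a).
\end{proof}

\begin{remark}
The proof of Proposition \ref{t:growth} uses \eqref{e:msr} only on the ball $B$. So if \eqref{e:msr}
is known only where $d(\cdot,\Omega)<r$, then (a) holds for all $x$ with $d(x,\Omega)<2r/3$.

For fixed $b$, the gap $1-\gamma$ in (a) has order $\mu^{-1}$, compared with at most $\mu^{-2}$ in
\cite[Corollary 19]{LL}. The order $\mu^{-1}$ is optimal: for $\mu>1$, the mapping
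$x\mapsto(1-1/\mu)x$ on $\Rbb$ is the prox mapping of a convex quadratic and satisfies \eqref{e:msr}.
\end{remark}

\section{Divergent Proximal Splitting Methods}\label{s:div}

Some failures of cyclic projections outside Hilbert space are known. Stiles showed that alternating
projections onto two subspaces need not converge to the {\em nearest} point of the intersection
\cite{Stiles}; see also \cite{BaLu}. Lytchak and Petrunin found convex sets in a Hadamard space,
necessarily without a common point, whose cyclic projections are not asymptotically regular \cite{LP}.
In the example below the sets have a common point and $\mu$ has the smallest order that Theorem
\ref{t:convergence} permits. The algebraic mechanism is the classical divergence of the Gauss--Seidel
method for a symmetric indefinite matrix with positive diagonal.

\begin{thm}[divergence at the threshold]\label{t:divergence}
Let $c\in(0,2)$ and $q=1+c/2$, so that $\ell_q^3$ is a proper $2$-uniformly convex space with constant
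$c$. There are planes $H_1,H_2,H_3\subset\ell_q^3$ with $H_1\cap H_2\cap H_3=\{0\}$ and the following
properties. Let $f_j$ be the indicator function of $H_j$, let $\beta_1,\beta_2,\beta_3\in(0,1]$ be
arbitrary, and let $\beta:=\min_j\beta_j$. Then the mapping $T$ in \eqref{e:T} is linear, and
\begin{enumerate}[(i)]
\item $T$ satisfies \eqref{e:msr} with $\mu=\dfrac{120}{\beta(2-c)^2}$;
\item $T$ has a real eigenvalue $\rho\geq1+1/\mu$, and $\liminf_n\rho^{-n}\|T^nx\|_q>0$ for all $x$
outside a plane.
\end{enumerate}
\end{thm}

\begin{proof}
Put
\[
\eta:=\frac{2-c}{2+c}\in(0,1),\qquad\sigma:=2^{1-\eta}\in(1,2),\qquad\tau:=2^{1+\eta}\in(2,4).
\]
Then $\sigma\tau=4$. Also $\sigma=\tau^{q-1}$, because $(1-\eta)/(1+\eta)=c/2$. Let $\one=(1,1,1)^\top$,
let $e_1,e_2,e_3$ be the standard basis, and define
\[
n_j:=\one-(1+\sigma)e_j,\qquad v_j:=\tfrac16\paren{\one-(1+\tau)e_j},\qquad
H_j:=\{x\mid n_j\cdot x=0\}.
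\]
We have
\[
n_j\cdot v_j=1,\qquad n_i\cdot v_j=-g\quad(i\neq j),\qquad\text{where }g:=\frac{\sigma+\tau-1}6 .
\]
Since $\sigma+\tau=4\cosh(\eta\ln2)<5$, we have $0<g<2/3$.

Because $\sigma=\tau^{q-1}$, the gradient of the strictly convex function $\|\cdot\|_q^q$ at $v_j$ is a
positive multiple of $n_j$. So $v_j$ is the element of least norm in $\{v\mid n_j\cdot v=1\}$.
Therefore
\[
P_jx=x-(n_j\cdot x)v_j,\qquad T_jx=x-\beta_j(n_j\cdot x)v_j .
\]

Let $A$ be the matrix with rows $n_j$ and let $V$ be the matrix with columns $v_j$. Thus, with one more
matrix $\Lambda$,
\[
A=\one\one^\top-(1+\sigma)I,\qquad V=\tfrac16\paren{\one\one^\top-(1+\tau)I},\qquad
\Lambda:=\begin{pmatrix}1/\beta_1&0&0\\-g&1/\beta_2&0\\-g&-g&1/\beta_3\end{pmatrix}.
\]
Given $x_0=x$, put $x_j=T_jx_{j-1}$ and $r_j:=\beta_j\,n_j\cdot x_{j-1}$. Then
$x_j=x-\sum_{i\leq j}r_iv_i$, so $r_j/\beta_j=n_j\cdot x+g\sum_{i<j}r_i$. In other words
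$\Lambda r=Ax$ and $x-Tx=Vr$, which means that
\begin{equation}\label{e:factor}
I-T=V\Lambda^{-1}A .
\end{equation}
The outer factors have determinants of opposite sign:
\begin{equation}\label{e:dets}
\det A=(2-\sigma)(1+\sigma)^2>0,\qquad\det V=6^{-3}(2-\tau)(1+\tau)^2<0 .
\end{equation}
In particular $\Omega=\ker A=\{0\}$, and $I-T$ is invertible.

(i). Direct multiplication shows that
\[
A^{-1}=\frac1{1+\sigma}\paren{\frac{\one\one^\top}{2-\sigma}-I},\qquad
-V^{-1}=\frac6{1+\tau}\paren{\frac{\one\one^\top}{\tau-2}+I}.
\]
These matrices are symmetric with nonnegative entries. Their row sums are $1/(2-\sigma)$ and
$6/(\tau-2)$, respectively. The operator norm of a matrix on $\ell_q^3$ is at most the largest of its
absolute row and column sums. For $\Lambda$ this bound is $1/\beta+2g\leq7/(3\beta)$ at most. By
\eqref{e:factor},
\[
\|(I-T)^{-1}\|\leq\|A^{-1}\|\,\|\Lambda\|\,\|V^{-1}\|\leq\frac{14}{\beta(2-\sigma)(\tau-2)} .
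\]
Since $\eta\geq(2-c)/4$,
\[
(2-\sigma)(\tau-2)=8\paren{\cosh(\eta\ln2)-1}\geq4\eta^2(\ln2)^2\geq\tfrac14(\ln2)^2(2-c)^2 .
\]
As $56/(\ln2)^2<120$, this proves (i).

(ii). By \eqref{e:factor} and \eqref{e:dets}, the monic polynomial $s\mapsto\det(sI-T)$ is negative at
$s=1$. It therefore has a real root $\rho>1$. Applying (i) to a corresponding eigenvector gives
$1\leq\mu(\rho-1)$. Finally, choose a real vector $w\neq0$ with $T^\top w=\rho w$. Then
$w\cdot T^nx=\rho^n\,w\cdot x$, which proves the claim for all $x$ with $w\cdot x\neq0$.
\end{proof}

\begin{corollary}[the quadratic violation is sharp]\label{t:violation sharp}
If the three projectors of Theorem \ref{t:divergence} satisfy \eqref{e:pafne} at $y=0$ with violation
$\epsilon$, for any constants $\alpha$ and even just for $z$ near $0$, then $\epsilon\geq(2-c)^2/240$.
\end{corollary}

\begin{proof}
By linearity $\|P_j\|^2\leq1+\epsilon$. Take $\beta_j=1$ and put $\xi:=(2-c)^2/120<1$. Then
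$(1+\epsilon)^3\geq\rho^2\geq(1+\xi)^2\geq(1+\xi/2)^3$.
\end{proof}

\begin{remark}
Krasnoselsky--Mann relaxation makes the violation arbitrarily small \cite[Proposition 12]{LL}, but it
does not restore convergence: the same three planes work for all $\beta_j$. For $N=3$,
$\beta_1=\beta_2=\beta_3=\beta$ and $c\nearrow2$, Theorems \ref{t:convergence} and \ref{t:divergence}
show that the threshold in proper spaces is $\beta^{-1}(2-c)^{-2}$ up to absolute constants.
\end{remark}

Without relaxation, three is the least number of functions for which there is a threshold. This follows
from the standard descent argument for alternating minimization.

\begin{proposition}[two functions]\label{t:two}
Let $G$ be complete and $2$-uniformly convex with any constant $c\in(0,2]$. Let $N=2$,
$\beta_1=\beta_2=1$ and $\Omega\neq\emptyset$. If \eqref{e:msr} holds with any $\mu>0$, then every
sequence $(T^nx)$ converges R-linearly to a point of $\Omega$.
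\end{proposition}

\begin{proof}
After one step the iterates lie in $\dom f_2$. For $x\in\dom f_2$ let $p=P_1x$ and
$\Psi(x):=F_1(p)+d(p,x)^2+F_2(x)$. By the definition of $P_1$,
\[
\Psi(Tx)\leq F_1(p)+d(p,Tx)^2+F_2(Tx).
\]
Inequality \eqref{e:vi1} for $f_2$, with comparison point $x$, now gives
$\Psi(Tx)\leq\Psi(x)-k\,d(x,Tx)^2$. With comparison point $y\in\Omega$, first for $f_2$ and then for
$f_1$, it gives
\[
\Psi(Tx)\leq F_1(p)+d(p,y)^2\leq d(x,y)^2/k .
\]
By \eqref{e:msr}, $k\Psi(Tx)\leq\mu^2d(x,Tx)^2$. Hence $(1+k^2/\mu^2)\Psi(Tx)\leq\Psi(x)$. Since
$k\,d(x,Tx)^2\leq\Psi(x)$, the steps of the iteration decay geometrically. The limit lies in $\Omega$
by \eqref{e:msr}.
\end{proof}

\section{Open Problems}

Our results leave three questions open. The first is the role of compactness. For complete spaces that
need not be proper, we have shown only that the order of the threshold lies between $(2-c)^{-1}$ and
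$(2-c)^{-2}$. Sufficiently accurate approximate fixed points in the proof of Proposition
\ref{t:growth} would close this gap. The second is the dependence on the number of functions, where the
two bounds in Theorem \ref{t:main} differ by a factor of order $N^3$. The third is the corresponding
threshold in $p$-uniformly convex spaces with $p>2$, which we have not treated.

\end{document}
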